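# Maximum Likelihood under Attractive Gaussian Markov Random Fields to Any Fixed Accuracy in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cost of computing the ℓ₁-regularized maximum likelihood estimator of an attractive Gaussian Markov random field from $n$ observations of $p$ variables. We show that, at any fixed accuracy, the sample covariance matrix need not be formed. For any data and regularization parameter for which the estimator exists, a randomized algorithm returns a sparse M-matrix that meets every optimality condition up to relative error $\varepsilon$. Its objective value is within $\varepsilon p$ of the minimum. For fixed $\varepsilon$, the algorithm uses $np+p^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}$ arithmetic operations, up to factors polylogarithmic in $p$ and in a given bound on the degeneracy of the data. A second implementation uses $p^{1+o(1)}$ operations, up to the same factors, when $n=o(\log p)$. It rests on a geometric consequence of total positivity: approximate farthest neighbors always lie in a set of bounded size. Under the randomized Strong Exponential Time Hypothesis, the exponent of any algorithm meeting the same optimality conditions must tend to 2 as $\varepsilon\to0$, already for $n=O(\log p)$.**

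## I. Introduction

A Gaussian Markov random field is called attractive, or MTP₂, if its precision matrix has no positive entry off the diagonal. This constraint allows estimation from very few observations. The maximum likelihood estimator exists almost surely for $n\ge2$ [2], [3], and it is consistent in the symmetrized Stein loss when $n\gg\log p$ and correlations stay away from one [4].

Algorithms have not benefited from this. The data consist of $np$ numbers, but block coordinate descent [2], [5] starts from the $p\times p$ sample covariance matrix. So does the faster projected Newton-like method of Ying, Cardoso and Palomar [1], which scans the whole gradient in every iteration to decide which entries may move. Since any pair of variables could be an edge, it may seem that every pair has to be examined. We show that this is false at any fixed accuracy.

We make three contributions. The running times below are for fixed $\varepsilon$ and omit factors polylogarithmic in $p$ and in the parameter $\gamma$ of Assumption 1.

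- We give a randomized algorithm that meets all the optimality conditions up to relative error $\varepsilon$ in time $np+p^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}$. It needs no statistical model, sparsity or irrepresentability condition.
- We reduce the time to $np\,\varepsilon^{-O(k)}$ when the normalized variables have doubling dimension $k$. Since $k=O(n)$, this is nearly linear for bounded $n$ and is $p^{1+o(1)}$ for $n=o(\log p)$.
- Under the randomized Strong Exponential Time Hypothesis (SETH), we prove that no exponent below 2 gives this guarantee for all $\varepsilon$, even for $n=O(\log p)$.

The results are asymptotic, and we report no experiments. The algorithm approximates the estimator and need not reproduce its exact support.

Section II gives the background. Section III describes the algorithm and states the results, Section IV proves them, and Section V concludes.

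*Notations:* We write $[p]=\{1,\dots,p\}$ and $\langle A,B\rangle=\mathrm{tr}(AB)$, and $e_i$ is a coordinate vector. The symbol $\tilde O$ hides factors $(\log(p\gamma)/\varepsilon)^{O(1)}$. "With high probability" means with failure probability at most $(\varepsilon/(p\gamma))^{a}$, for a constant $a$ as large as we wish. Upper bounds count operations on real numbers, including elementary functions and random draws. The lower bound is for the word RAM.

## II. Preliminaries and Related Work

### A. The Estimator and Its Optimality Conditions

Let $y^{(1)},\dots,y^{(n)}\in\mathbb R^p$ be arbitrary, let $S=\frac1n\sum_m y^{(m)}(y^{(m)})^\top$, and let $\lambda\ge0$. Let $\mathcal M^p$ be the set of symmetric positive definite matrices with nonpositive off-diagonal entries. The estimator $X^\star$ studied in [1] minimizes over $\mathcal M^p$ the function

$$f(X)=-\log\det X+\langle S,X\rangle+\lambda\sum_{i\ne j}|X_{ij}|=-\log\det X+\langle C,X\rangle, \tag{1}$$

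where $C_{ii}=S_{ii}$ and $C_{ij}=S_{ij}-\lambda$ for $i\neq j$.

An *atom* is a nonzero vector $v=ae_i-be_j$ with $a,b\ge0$ and $i\ne j$. Its *cost* and its *ratio* at $X$ are

$$c(v)=v^\top Cv=v^\top Sv+2\lambda ab,\qquad r_X(v)=\frac{v^\top X^{-1}v}{c(v)} .$$

A positive definite matrix lies in $\mathcal M^p$ exactly when it is a sum of terms $vv^\top$ over atoms. Indeed, if $Z\in\mathcal M^p$, then $Z^{-1}$ is entrywise nonnegative, the vector $h=Z^{-1}\mathbf 1$ is positive, and

$$Z=\sum_{i<j}|Z_{ij}|h_ih_j\Big(\frac{e_i}{h_i}-\frac{e_j}{h_j}\Big)\Big(\frac{e_i}{h_i}-\frac{e_j}{h_j}\Big)^{\!\top}+\sum_i\frac{e_ie_i^\top}{h_i}. \tag{2}$$

Differentiating $f$ at $X^\star$ in the directions $\pm X^\star$ and $vv^\top$ gives $\langle C,X^\star\rangle=p$ and $r_{X^\star}(v)\le1$. We relax these conditions as is customary in optimal design [7], [8].

**Definition 1.** A matrix $X\in\mathcal M^p$ is an *$\varepsilon$-solution* if $\langle C,X\rangle=p$ and $r_X(v)\le1+\varepsilon$ for every atom $v$.

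This constrains every pair of variables, whether or not it is an edge of $X$.

### B. Related Work

The solvers in [1], [2], [5], [6] take $S$ as input. The John ellipsoid algorithm of [8] needs few iterations, but each iteration visits every candidate vector, and here there are at least $\binom p2$ candidates. The method of [9] recovers an M-matrix spectrally in nearly quadratic time when its exact inverse is given. Spectral sparsification has been applied to MTP₂ estimation in [10].

Nearest neighbor heuristics make graph learning subquadratic in practice [11], [12], without a worst-case guarantee for (1). The guarantees in [13] concern a different task, recovering the true graph of a correctly specified sparse model. We know of no earlier subquadratic approximation scheme for (1). The closest results in spirit concern the Earth Mover's Distance [14], [15], which [15] reduces to approximate closest pair.

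We borrow several ideas: constraint sampling from Clarkson [16], monotone weight updates from parallel packing algorithms [17], resistance sketches from Spielman and Srivastava [18], random Fourier features [19], and hierarchical nets [20]. Goel, Indyk and Varadarajan [21] used minimum enclosing balls to find $\sqrt2$-approximate farthest neighbors in Euclidean space. Lemma 5 shows that total positivity brings this factor arbitrarily close to one.

## III. Proposed Algorithm and Theoretical Results

### A. Proposed Algorithm

**Assumption 1.** All $S_{ii}$ are positive, and we are given $\gamma\ge2$ such that, for all $i\ne j$,
$$C_{ij}\le(1-1/\gamma)\sqrt{S_{ii}S_{jj}},\qquad S_{ii}\le\gamma S_{jj}.$$

Such a $\gamma$ exists whenever $X^\star$ does, since otherwise some atom has zero cost and $f$ is unbounded below. Only $\log\gamma$ enters the running time. If the data and $\lambda$ are $b$-bit fixed-point numbers, one may take $\log\gamma=O(b+\log n)$.

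Definition 1 is invariant under rescaling of the variables, so we normalize $C$ to have unit diagonal. Then
$$C_{ij}=\langle u_i,u_j\rangle-\lambda_i\lambda_j\qquad(i\ne j),$$
where $u_i\in\mathbb R^n$ is the data vector of variable $i$ scaled to unit length, and $\lambda_i=\sqrt{\lambda/S_{ii}}$. The first inequality of Assumption 1 is equivalent to

$$c(v)\ge\|v\|^2/\gamma\quad\text{for all atoms }v. \tag{3}$$

Let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. Let $T$ consist of $0$ and the numbers $1,(1+\delta)^{-1},(1+\delta)^{-2},\dots$, down to the first one below $\delta/\sqrt\gamma$. Thus $|T|=\tilde O(1)$. For $t\in[0,1]$ put $v_{ijt}=e_i-(1-t)e_j$. For $i\neq j$,

$$c(v_{ijt})=t^2+(1-t)D_{ij},\qquad D_{ij}=2-2C_{ij}=\|u_i-u_j\|^2+2\lambda_i\lambda_j . \tag{4}$$

Iterates are stored as weighted lists of atoms. The basic step, $\mathrm{Saturate}(X,\mathcal L)$, enforces the constraints in an explicit list $\mathcal L$ of atoms by adding weight only. With $\alpha=\delta/4$, its $m$-th call works as follows.

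1. Scale each $v\in\mathcal L$ to unit cost, and add $w_vvv^\top$ to $X$ with $w_v=1/(2m^2|\mathcal L|)$.
2. Estimate the ratios within a factor $1\pm\alpha$. Permanently freeze every $v\in\mathcal L$ whose estimate is at most $(1+\alpha)^2$.
3. Multiply the unfrozen weights $w_v$ by $1+\alpha$ and return to step 2. Stop when all atoms are frozen.

Adding weight can only decrease ratios. A satisfied constraint therefore stays satisfied, so the constraints can be handled in a few batches. A procedure $\mathrm{Repair}$ selects these batches. It changes $X$ only through $\tilde O(1)$ calls to Saturate, and with high probability it ends with

$$r_X(v_{ijt})\le1+O(\delta)\quad\text{for all }t\in T\text{ and all }i\ne j\text{ with }C_{ij}>0. \tag{5}$$

Sections IV-C and IV-E give two implementations of Repair.

**Algorithm 1** Saturate and rescale

1. **Input:** the data, $\lambda$, $\varepsilon$, $\gamma$. Set $X=I$.
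2. Set $X\leftarrow\mathrm{Saturate}(X,\{e_1,\dots,e_p\})$.
3. Set $X\leftarrow\mathrm{Repair}(X)$.
4. Set $s=\langle C,X\rangle/p$ and $X\leftarrow X/s$. If $s>1+\delta$, return to step 2.
5. Write $X=\sum_v w_vvv^\top$ with $c(v)=1$. Draw $M=O(\delta^{-2}p\log p)$ atoms $v_1,\dots,v_M$ independently with probabilities $w_v/p$.
6. **Output:** $\frac pM\sum_{m}v_mv_m^\top$, in the original scale of the variables.

### B. Theoretical Results

We first record what an $\varepsilon$-solution provides. The symmetrized Stein loss is
$$L(X,Z)=\frac1{2p}\big(\langle X^{-1},Z\rangle+\langle Z^{-1},X\rangle\big)-1.$$

**Proposition 1.** *Under Assumption 1, every $\varepsilon$-solution $X$ satisfies $f(X)\le f(X^\star)+\varepsilon p$ and $L(X,X^\star)\le\varepsilon/2$.*

*Suppose also that $\lambda=0$, $\varepsilon\le1$, the observations are independent $\mathcal N(0,\Theta^{-1})$ with $\Theta\in\mathcal M^p$, and $n/\log p$ exceeds an absolute constant. Then, with probability at least $1-p^{-2}$, every $\varepsilon$-solution satisfies $L(X,\Theta)=O(\varepsilon+\sqrt{\log p/n})$.*

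The term $\sqrt{\log p/n}$ is the minimax rate found in [4].

We say that *$(1+\rho)$-approximate closest pair has saving* $\varphi\in(0,1]$ if the following task has a randomized algorithm with running time $N^{2-\varphi}(d\log N)^{O(1)}$. Given two sets of at most $N$ points in $\{\pm1\}^d$, return with probability at least $2/3$ a pair, one point from each set, whose Hamming distance is at most $1+\rho$ times the minimum. Alman, Chan and Williams [22] proved that every fixed $\rho\in(0,1/2)$ admits the saving $\varphi=\Omega(\rho^{1/3}/\log(1/\rho))$.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Fix $\varepsilon\in(0,1/2)$, and suppose that $(1+c_0\varepsilon)$-approximate closest pair has saving $\varphi$. Under Assumption 1, an $\varepsilon$-solution with $O(\varepsilon^{-2}p\log p)$ nonzero entries can be computed, with probability at least $1-p^{-2}$, in time $\tilde O(np+p^{2-\varphi/4})$. In particular, it can be computed in time*
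$$\tilde O\big(np+p^{2-\Omega(\varepsilon^{1/3}/\log(1/\varepsilon))}\big).$$

A metric space has doubling dimension at most $k$ if every ball is covered by $2^k$ balls of half its radius.

**Theorem 2.** *Let $\varepsilon\in(0,1/2)$, and let $\{u_1,\dots,u_p\}$ have doubling dimension at most $k$, where $k\ge1$. Under Assumption 1, an $\varepsilon$-solution with $O(\varepsilon^{-2}p\log p)$ nonzero entries can be computed, with probability at least $1-p^{-2}$, in time $\tilde O(np\,\varepsilon^{-O(k)})$. One can always take $k=O(n)$.*

**Theorem 3.** *Assume SETH for randomized algorithms. For every $\tau\in(0,1/2)$ there are $\varepsilon,c_1>0$ such that no algorithm running in time $O(p^{2-\tau})$ computes an $\varepsilon$-solution with probability at least $2/3$ on all inputs with $n\le c_1\log p$, $\lambda=1$ and $\gamma=9$.*

Under this hypothesis, the exponent in Theorem 1 has to approach 2 as $\varepsilon\to0$. Likewise, the almost linear bound of Theorem 2 cannot be extended from $n=o(\log p)$ to $n=O(\log p)$.

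## IV. Proofs

We use the following known results.

**(F1)** [23] Let $G$ have $q$ rows and independent $\mathcal N(0,1/q)$ entries, and let $\xi\in(0,1)$. With probability $1-O(e^{-\Omega(q\xi^2)})$, we have $\|Gx\|^2=(1\pm\xi)\|x\|^2$ for all $x$ in a fixed plane.

**(F2)** [24] Let $X=VV^\top\in\mathcal M^p$ have spectrum in $[1/\beta,\beta]$, where $V$ has $M$ columns with at most two nonzero entries each. A linear system in $X$ can be solved to relative error $\zeta$ in expected time $M\log^{O(1)}(M\beta/\zeta)$.

**(F3)** [25] A sum of positive semidefinite rank-one $p\times p$ matrices is approximated within $1\pm\xi$, in the semidefinite order, by a nonnegative reweighting of $O(p/\xi^2)$ of its terms.

**(F4)** [26] Let independent positive semidefinite $p\times p$ matrices have norm at most $R$, and let their sum have mean $I$. The sum dominates $(1-\xi)I$ with probability at least $1-pe^{-\xi^2/(2R)}$.

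**(F5)** [27] Given points of diameter $\Delta$, the Frank–Wolfe method finds in $O(1/\xi)$ passes a convex combination of $O(1/\xi)$ of them whose squared norm is within $\xi\Delta^2$ of the minimum over their convex hull.

### A. Proof of Proposition 1

Put $W=X^{-1}/(1+\varepsilon)$. By (2), $\langle W,Z\rangle\le\langle C,Z\rangle$ for all $Z\in\mathcal M^p$. Hence
$$f(Z)\ge-\log\det Z+\langle W,Z\rangle\ge p+\log\det W=f(X)-p\log(1+\varepsilon).$$
Since $X^\star$ is a $0$-solution, (2) also gives $\langle X^{-1},X^\star\rangle\le(1+\varepsilon)p$ and $\langle (X^\star)^{-1},X\rangle\le p$. This bounds $L(X,X^\star)$.

In the Gaussian case, (F1) and a union bound over pairs give $c(v)=(1\pm\xi)v^\top\Theta^{-1}v$ for all atoms, with $\xi=O(\sqrt{\log p/n})\le1/2$. By (2), $\langle X^{-1},\Theta\rangle\le(1+\varepsilon)(1+\xi)p$ and $\langle\Theta^{-1},X\rangle\le p/(1-\xi)$. ∎

### B. Analysis of Algorithm 1

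Call $X\in\mathcal M^p$ *bounded* if its spectrum lies in $[1/\beta,\beta]$, where $\beta$ is a sufficiently large fixed power of $p\gamma$. Let $z_1,\dots,z_p$ denote vectors with Gram matrix $X^{-1}$. A *$\xi$-sketch* of $X$ is a family $\tilde z_1,\dots,\tilde z_p$ such that
$$\|a\tilde z_i+b\tilde z_j\|^2=(1\pm\xi)\|az_i+bz_j\|^2\quad\text{for all }i,j\text{ and all real }a,b.$$

**Lemma 1.** *Let $X$ be bounded and stored with $M\le\tilde O(p^2)$ atoms, and let $1/\xi=\tilde O(1)$. With high probability, a $\xi$-sketch of dimension $\tilde O(1)$ can be computed in time $\tilde O(M)$.*

*Proof.* We follow [18]. Write $X=VV^\top$, where the columns of $V$ are atoms, and take $z_i=V^\top X^{-1}e_i$. By (F1), the columns of $GV^\top X^{-1}$ form a $\xi/2$-sketch when $G$ has $\tilde O(1)$ rows. Each row of this matrix requires one linear solve. Since $x^\top X^{-1}x\ge\|x\|^2/\beta$, relative accuracy $(\xi/(M\beta))^{O(1)}$ suffices. Apply (F2), restarting any solve that runs too long. ∎

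**Lemma 2.** *Suppose that $r_X(v)\le\theta$ for all $v=e_i$ and for all atoms listed in (5). Then $r_X(v)\le(1+\delta)^2\theta$ for every atom.*

*Proof.* Let $v=ae_i-be_j$. If $C_{ij}\le0$, then $(X^{-1})_{ij}\ge0$ gives $v^\top X^{-1}v\le\theta(a^2+b^2)\le\theta c(v)$.

Otherwise, after scaling and possibly exchanging $i$ and $j$, we have $v=v_{ijt}$ with $t$ between adjacent points $t_1<t_2$ of $T$. By (3) and (4),
$$t_2-t_1\le\delta\max(t,\gamma^{-1/2})\le\delta\sqrt{c(v)}.$$
The $\{i,j\}$ block of $C$ is positive definite with unit diagonal, so $t\mapsto\sqrt{c(v_{ijt})}$ is 1-Lipschitz. Both endpoint costs are therefore at most $(1+\delta)^2c(v)$. The numerator of the ratio is convex in $t$, so it is at most the larger of its endpoint values. ∎

**Lemma 3.** *Suppose that Repair meets its specification on bounded matrices, using lists of size at most $M$, where $p\le M\le\tilde O(p^2)$. With probability at least $1-p^{-3}$, all iterates are bounded, Algorithm 1 calls Repair $\tilde O(1)$ times, and its output is an $\varepsilon$-solution. Apart from selecting the lists, it takes time $\tilde O(nM)$.*

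*Proof.* We argue by induction along the execution, assuming that the randomized steps so far have succeeded.

*Saturation.* Step 1 of the $m$-th call increases $f$ by at most $1/(2m^2)$. In step 3, each unfrozen atom has ratio at least $1+\alpha$, and the added matrix $E$ satisfies $0\preceq E\preceq\alpha X$. Therefore
$$\log\det(X+E)-\log\det X\ge\frac{\langle X^{-1},E\rangle}{1+\alpha}\ge\langle C,E\rangle,$$
and $f$ does not increase. Since $w_vvv^\top\preceq X$, we have $w_vr_X(v)\le1$. Unfrozen weights are thus below one, and the call ends after $\tilde O(1)$ rounds. At its end every listed atom has ratio at most $(1+\alpha)^2/(1-\alpha)\le1+\delta$.

*Rescaling.* Step 4 of Algorithm 1 decreases $f$ by $p(s-1-\log s)\geq0$, which is at least $p\delta^2/4$ if $s>1+\delta$. Since $f(I)=p$, we always have $f\le p+1$. By (2) and (3), $\langle C,X\rangle\ge\mathrm{tr}(X)/\gamma$. Minimizing over each eigenvalue separately gives

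$$f(X)\ge p(1-\log\gamma),\qquad f(X)\ge\frac{\mathrm{tr}X}{2\gamma}-p\log(2\gamma). \tag{6}$$

The first inequality limits the number of iterations to $O(\delta^{-2}\log\gamma)$.

*Boundedness.* The second inequality in (6) bounds the largest eigenvalue by $(p\gamma)^{O(1)}$. Hence $s=(f(X)+\log\det X)/p=O(\log(p\gamma))$. After step 2 we have $\mathrm{tr}X^{-1}\le2p$, so after rescaling $X\succeq I/(2ps)$. Between rescalings $X$ only increases. All iterates are therefore bounded, and Lemma 1 supplies the estimates that Saturate needs. Each cost $c(v)$ takes $O(n)$ operations.

*Output.* By Lemma 2, the loop ends with an $O(\delta)$-solution. Step 5 preserves $\langle C,X\rangle=p$ exactly. After conjugation by $X^{-1/2}$, each sampled term has norm at most $\delta^2/(a\log p)$, with $a$ as large a constant as we wish. By (F4), the output dominates $(1-\delta)X$, so it is again an $O(\delta)$-solution. ∎

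Both implementations of Repair use the following sampling lemma. A draw is allowed to return no atom.

**Lemma 4.** *There is $\Lambda=\tilde O(1)$ such that the following holds with high probability for $M$ independent draws from any distribution on atoms. Every bounded $X$ that has $r_X\le1+\delta$ on the drawn atoms satisfies*
$$\Pr_v\big[r_X(v)>(1+\delta)^2\big]\le\Lambda p/M .$$

*Proof.* Apply (F3) to (2) with $\xi=\delta/10$, and round the entries to multiples of $\delta/(10p\beta)$. This gives $\hat X$ with $(1-\delta/5)X\preceq\hat X\preceq(1+\delta/5)X$. It has $O(p/\delta^2)$ nonzero entries, so it belongs to a fixed family of $\exp(\tilde O(p))$ matrices.

The set $\{v:r_{\hat X}(v)>(1+\delta)/(1-\delta/5)\}$ contains no drawn atom, and it contains every atom with $r_X(v)>(1+\delta)^2$. A fixed set of probability greater than $\Lambda p/M$ is missed by all draws with probability at most $e^{-\Lambda p}$. Take a union bound over the family. ∎

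From now on, $\bar\lambda_i$ denotes $\lambda_i$ rounded up to a power of $1+\delta$, with $\bar\lambda_i=0$ if $\lambda=0$. Variables with the same $\bar\lambda_i$ form a *class*. By Assumption 1 there are $\tilde O(1)$ classes.

### C. Proof of Theorem 1

*Reducing $n$.* Multiply the data by a Gaussian matrix with $\tilde O(1)$ rows, in time $\tilde O(np)$. By (F1), every cost changes by a factor $1\pm\delta$, and Assumption 1 holds with $2\gamma$. A sparse $O(\delta)$-solution for the new data becomes one for the original data after one rescaling, which takes time $\tilde O(np)$. We may thus assume $n=\tilde O(1)$.

*First batch.* Draw $\lceil p^{7/4}\rceil$ triples $(i,j,t)$ with $i\ne j$ and $t\in T$ uniformly at random, and saturate their atoms. By Lemma 4, only $\tilde O(p^{5/4})$ triples still have ratio above $(1+\delta)^2$.

Compute a $\delta$-sketch. For all $i,j$ and $t\in T$, define
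$$R_{ijt}=\frac{\|\tilde z_i-(1-t)\tilde z_j\|^2}{(1+\delta)^3},\qquad \bar c_{ijt}=t^2+(1-t)\big(\|u_i-u_j\|^2+2\bar\lambda_i\bar\lambda_j\big).$$
For $i\ne j$ we have $c(v_{ijt})\le\bar c_{ijt}\le(1+\delta)^2c(v_{ijt})$.

Call a triple *suspicious* if $R_{ijt}>\bar c_{ijt}$. Such a triple has $i=j$ or ratio above $(1+\delta)^2$, so there are $\tilde O(p^{5/4})$ of them. Call a triple *bad* if $i\ne j$, $C_{ij}>0$ and $R_{ijt}\ge(1+\delta)\bar c_{ijt}$. Triples that are not bad already satisfy (5). It remains to find a short list containing all bad triples.

*Encoding.* Fix $t$, an ordered pair of classes, and a power of two $s\in[1/\gamma,8]$. There are $\tilde O(1)$ such choices. Both $R_{ijt}$ and $\bar c_{ijt}$ are now squared distances between a point determined by $i$ and a point determined by $j$. For $\bar c_{ijt}$, one extra coordinate accounts for the constant term.

Draw $g\sim\mathcal N(0,2I/s)$ and a uniform angle $\omega$. Give each point $x$ a conditionally independent random sign with mean $\cos(\langle g,x\rangle+\omega)$. The product of the signs of $x$ and $x'$ has mean $\frac12e^{-\|x-x'\|^2/s}$.

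Concatenate $d/2$ independent signs of this kind for the points defining $\bar c$ and $d/2$ for the points defining $R$. Negate the latter signs on the $j$ side. By Hoeffding's inequality, for $d=\tilde O(1)$ the resulting vectors $x_i,x'_j\in\{\pm1\}^d$ satisfy, with high probability,

$$\frac{\langle x_i,x_j'\rangle}{d}=\frac14\Big(e^{-\bar c_{ijt}/s}-e^{-R_{ijt}/s}\Big)\pm\frac{\delta}{100}\quad\text{for all }i,j. \tag{7}$$

If a triple is not suspicious, (7) is at most $\delta/100$. A bad triple has $\bar c_{ijt}\in[1/\gamma,4]$, so $\bar c_{ijt}/s\in[1/2,1]$ for some $s$. For that $s$, (7) is at least
$$\frac{1-e^{-\delta/2}}{4e}-\frac{\delta}{100}\ge\frac{\delta}{50}.$$
The corresponding Hamming distances are at least $\frac d2(1-\delta/100)$ and at most $\frac d2(1-\delta/50)$. Their ratio exceeds $1+\delta/200$.

*Second batch.* Split both classes into groups of at most $\lceil p^{1/4}\rceil$ variables. For each pair of groups, compute a $(1+\delta/200)$-approximate closest pair, repeating and keeping the best answer so that all calls succeed with high probability. If the answer is suspicious, list all atoms $v_{ijt}$ between the two groups.

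Every bad triple is listed for the appropriate $s$. Each suspicious triple is responsible for $\tilde O(p^{1/2})$ listed atoms, so the list has size $\tilde O(p^{7/4})$. Saturating it gives (5).

The closest pair calls take time $\tilde O(p^{3/2}\cdot p^{(2-\varphi)/4})=\tilde O(p^{2-\varphi/4})$. This dominates $p^{7/4}$ because $\varphi\le1$. Lemma 3 completes the proof. ∎

### D. Farthest Neighbors under Total Positivity

A violated constraint comes from two variables that are close in the data but far apart among the vectors $z_i$. Low-dimensional data help only with the first condition, since the $z_i$ always span $p$ dimensions. The next lemma handles the second.

**Lemma 5.** *Let $X\in\mathcal M^p$, let $J\subseteq[p]$ be nonempty, and let $\eta\in(0,1/2)$. From an $\eta^4$-sketch of dimension $q$, one can compute in time $O(|J|q\eta^{-4})$ a set $Q\subseteq J$ of size $O(\eta^{-5})$ such that, for every $i\in[p]$ and $a>0$,*
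$$\max_{l\in Q}\|az_i-z_l\|^2\ge(1-O(\eta))\max_{j\in J}\|az_i-z_j\|^2 .$$

No such statement holds for general vectors, as the set $\{\pm e_1,\dots,\pm e_p\}$ shows.

*Proof.* We use two properties of M-matrices. Let $P$ be the orthogonal projection onto the span of $\{z_l:l\in U\}$, for some $U\subseteq[p]$. For all $i,j$,

$$Pz_j\text{ is a nonnegative combination of }\{z_l\}_{l\in U},\qquad\langle z_i-Pz_i,\,z_j-Pz_j\rangle\ge0. \tag{8}$$

Both claims are trivial for indices in $U$. For the other indices, the residuals have Gram matrix $(X_{U^cU^c})^{-1}$, and the coefficients form the matrix $-(X_{U^cU^c})^{-1}X_{U^cU}$. Both are entrywise nonnegative.

Assume $|J|\ge2$ and put $\xi=\eta^4$. Let $D$ be the diameter of $\{z_j\}_{j\in J}$. For a query $z=az_i$, put $F=\max_{j\in J}\|z-z_j\|$, so that $D\le2F$.

*Step 1: reduction to a sphere.* Apply the identity
$$\|x\|-\|x'\|=\frac{\langle x-x',x+x'\rangle}{\|x\|+\|x'\|}$$
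to the true and the sketched vectors. It shows that the sketch preserves differences of norms within $J$ up to $O(\xi D)$. One pass estimates $D$ within a constant factor. Using the sketched norms, we can therefore split $J$ into $O(1/\eta)$ groups, in each of which the true norms differ by $O(\eta D)$.

We choose a subset of each group $G$ and take their union. Let $s$ be the norm of one member of $G$, and put $\hat z_j=z_j/\|z_j\|$. Replacing $z_j$ by $s\hat z_j$ changes its squared distance to $z$ by $O(\eta)F^2$. Let $\Delta\le2$ be the diameter of $\{\hat z_j\}_{j\in G}$. Then $s\Delta=O(F)$ and $\|z\|\le s+F$, so

$$s\Delta^2\|z\|=O(F^2). \tag{9}$$

*Step 2: choice of the subset.* For a probability vector $\pi$ on $G$,
$$\Big\|\sum_j\pi_j\hat z_j\Big\|^2=1-\frac12\sum_{j,j'}\pi_j\pi_{j'}\|\hat z_j-\hat z_{j'}\|^2. \tag{10}$$
A linear map of a plane with singular values $1\pm O(\xi)$ changes angles, and hence chord lengths, by a factor $1\pm O(\xi)$. Replacing the $\hat z_j$ by the normalized sketch vectors thus changes (10) by $O(\xi)\Delta^2$.

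Apply (F5) to the normalized sketch vectors, and let $Q_G$ be the $O(1/\xi)$ selected indices. Let $m$ and $m_0$ be the points of least norm in the convex hulls of $\{\hat z_l\}_{l\in Q_G}$ and $\{\hat z_j\}_{j\in G}$, respectively. These two points are used only in the analysis. We have
$$0\le\|m\|^2-\|m_0\|^2=O(\xi)\Delta^2.$$
Every $x$ in the larger hull satisfies $\langle m_0,x\rangle\ge\|m_0\|^2$. Hence $\|m-m_0\|^2=O(\xi)\Delta^2$, and for $j\in G$,

$$\langle m,m-\hat z_j\rangle\le\|m-m_0\|\,\Delta+\langle m_0,m\rangle-\|m_0\|^2\le O(\eta^2)\Delta^2. \tag{11}$$

*Step 3: use of total positivity.* Let $U\subseteq Q_G$ be the indices that have positive weight in $m$. Minimality of $m$ gives $\langle m,\hat z_l\rangle=\|m\|^2$ for $l\in U$.

Fix $j\in G$. By (8), $P\hat z_j=\sum_{l\in U}h_l\hat z_l$ with $h_l\ge0$. Put $H=\sum_lh_l$. Since $Pm=m$, we have $\langle m,\hat z_j\rangle=H\|m\|^2$, and (11) reads $(1-H)\|m\|^2\le O(\eta^2)\Delta^2$. It follows that

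$$(1-H)_+\|m\|\le O(\eta)\Delta^2. \tag{12}$$

Indeed, if $\Delta\le1$, then $\|m\|^2\ge1/2$ by (10). If $\Delta>1$, take square roots and use $(1-H)_+\le\sqrt{(1-H)_+}$.

Let $\mu=\min_{l\in U}\langle z,\hat z_l\rangle$. Since $X^{-1}$ is entrywise nonnegative, $0\le\mu\le\langle z,m\rangle\le\|z\|\|m\|$. By (8) and (12),
$$\langle z,\hat z_j\rangle\ge\langle z,P\hat z_j\rangle\ge H\mu\ge\mu-O(\eta)\Delta^2\|z\|.$$
Together with (9), this gives
$$\|z-s\hat z_j\|^2\le\max_{l\in U}\|z-s\hat z_l\|^2+O(\eta)F^2.$$
Take $j$ to be the farthest point of $J$ from $z$ and undo the replacement of Step 1. ∎

### E. Proof of Theorem 2

*A cover of the atoms.* A *block* is a tuple $(I,J,t,\bar c)$, with $I,J\subseteq[p]$ and $t\in T$, such that $c(v_{ijt})\le\bar c$ for all $i\in I$ and $j\in J$. We allow $i=j$, in which case $v_{iit}=te_i$ has cost $t^2$.

For each power of two $s\in[\gamma^{-1/2},4]$, take a maximal $\delta s$-separated subset of $\{u_i\}$, whose members we call centers. Assign each point to a center within distance $\delta s$, and split the resulting cells by class. For every $t\in T$ and every ordered pair of cells $I,J$ whose centers are at distance $d_{IJ}\le2s$, form the block with
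$$\bar c=t^2+(1-t)\big((d_{IJ}+2\delta s)^2+2\bar\lambda_I\bar\lambda_J\big).$$
By (4) and the triangle inequality, this is a valid upper bound on the costs.

If $C_{ij}>0$, then $D_{ij}\in[2/\gamma,2]$, so some $s$ satisfies $\sqrt{D_{ij}}\le s\le2\sqrt{D_{ij}}$. At this scale $v_{ijt}$ belongs to a block with $\bar c\le(1+O(\delta))c(v_{ijt})$.

Each center has $\delta^{-O(k)}$ centers within distance $2s$. The total size of the cover is therefore
$$\sigma=\sum_{\text{blocks}}(|I|+|J|)=\tilde O\big(p\min(p,\delta^{-O(k)})\big).$$
The centers and their neighbor lists are built greedily from large scales to small ones. Two points within distance $s$ are assigned to neighboring centers at scale $s$. Passing to scale $s/2$ thus needs only $\delta^{-O(k)}$ distance evaluations per point, and the cover takes time $\tilde O(np\,\delta^{-O(k)})$.

*Repair.* A *row* is a block together with an index $i\in I$. The *value* of $j\in J$ in that row is $\|z_i-(1-t)z_j\|^2/\bar c$, taken as zero if $v_{ijt}=0$. A positive value is at most $r_X(v_{ijt})$.

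Put $\ell_0=\lceil\log_2(32p)\rceil$. Repair runs $K=\Theta(\ell_0\log(p\gamma/\varepsilon))$ rounds, with
$$\eta=\delta/K,\qquad\theta_m=(1+\delta)^2(1+\eta)^m .$$
Each round begins with a fresh sketch. By Lemma 5, any $J'\subseteq J$ can then be preprocessed in time $\tilde O(|J'|)$ to answer the following query in time $\tilde O(1)$. Given a row, return $j\in J'$ whose value is within a factor $1+\eta/4$ of the largest in $J'$, together with an estimate of its value within the same factor. For $t<1$, use $a=1/(1-t)$ in the lemma. For $t=1$, all values in the row coincide.

Round $m$, for $0\le m<K$, has three steps.

1. Query every row with $J'=J$. Call the row *active* if the estimate exceeds $(1+\eta/4)\theta_m$. If no row is active, end the round.
2. For every block and every $\ell\in[\ell_0]$, place the elements of $J$ independently and uniformly into $2^\ell$ buckets. Preprocess the nonempty buckets.
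3. Make $\lceil512\Lambda\ell_0p\rceil$ independent draws, and saturate the atoms obtained. A draw picks an active row, an $\ell\in[\ell_0]$ and one of its $2^\ell$ buckets, all uniformly, and queries that bucket. An empty bucket or a zero vector yields no atom.

Selecting the list takes time $\tilde O(\sigma+p)$, and the list has size $\tilde O(p)$.

*Progress.* For a row, let $h$ be the number of values above $\theta_m$ before the round, and let $h'$ be the number above $\theta_{m+1}$ after it. Values never increase, so the indices counted by $h'$ are among those counted by $h$. Active rows have $h\ge1$. Inactive rows have $h'=0$, because $(1+\eta/4)^3\le1+\eta$.

Suppose that there are $N\ge1$ active rows. For each of them, consider the $\ell$ with $16h\le2^\ell<32h$. Call one of its $h$ indices *isolated* if it shares its bucket with none of the others. An index fails to be isolated with probability at most $1/16$.

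Consider an isolated index counted by $h'$. Before the round its value exceeded $\theta_{m+1}$, while all other values in its bucket were at most $\theta_m$. The query to that bucket must return it. A draw therefore selects this row and index with probability at least $1/(32h\ell_0N)$.

After the round, the atom of such an index has ratio above $(1+\delta)^2$. By Lemma 4, applied conditionally on the sketch and the buckets, the total probability of drawing such an atom is at most $1/(512\ell_0)$. Isolated indices thus contribute at most $N/16$ to $\sum_{\text{active}}h'/h$. The other indices contribute at most $N/16$ in expectation. Hence the expected number of active rows with $h'>h/2$ is at most $N/4$.

Let $\Phi_m=\sum_{\text{rows}}\lceil\log_2(h+1)\rceil$, and set it to zero once a high-probability event has failed. Each term is at most $\ell_0$, and a positive term drops by at least one when $h'\le h/2$. Therefore
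$$\mathbb E\,\Phi_{m+1}\le\Big(1-\frac1{2\ell_0}\Big)\mathbb E\,\Phi_m .$$
Since $\Phi_0\le\sigma\ell_0$, with high probability no event fails and $\Phi_K=0$. All values are then at most $\theta_K=1+O(\delta)$, which gives (5) by the covering property. Lemma 3 completes the proof. ∎

### F. Proof of Theorem 3

Rubinstein [28] proved the following under SETH. For every $\tau>0$ there are $\varepsilon_0,c_2>0$ such that the least Hamming distance between two sets $A,B$ of $N$ points in $\{\pm1\}^d$, with $d\le c_2\log N$, cannot be approximated within $1+\varepsilon_0$ in time $O(N^{2-\tau/2})$.

*A gap problem.* Choose a constant $\alpha_0>0$ so that Hamming balls of radius $\alpha_0d$ contain at most $\sqrt N$ points. Distances up to $\alpha_0d$ can be found by enumeration in time $N^{3/2}\log^{O(1)}N$. For larger distances, an additive error that is a small constant multiple of $d$ suffices.

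Append $2d$ ones to every point, put $n=3d$, and write $\langle a,b\rangle_n=a^\top b/n\in[1/3,1]$. By trying $O(n)$ thresholds $\theta\in[1/3,1]$, it is enough to distinguish the following cases, for a constant $\rho>0$ depending on $\alpha_0$ and $\varepsilon_0$.

- YES: some $a\in A$ and $b\in B$ have $\langle a,b\rangle_n\ge\theta+\rho$.
- NO: all such pairs have $\langle a,b\rangle_n\le\theta$.

*The instance.* Create $p=2N$ variables, with data vectors $a$ for $a\in A$ and $b/\theta$ for $b\in B$. Set $\lambda=1$. After normalization, the off-diagonal entries of $C$ are
$$C_{aa'}=\langle a,a'\rangle_n-1\le0,\qquad C_{ab}=\langle a,b\rangle_n-\theta,\qquad C_{bb'}=\langle b,b'\rangle_n-\theta^2 .$$
Assumption 1 holds with $\gamma=9$. Let $X$ be an $\varepsilon$-solution with $\varepsilon=\rho^2/80$, and *mark* $a\in A$ if $(1+\varepsilon)X_{aa}\ge1+\rho^2$.

If $C_{ab}\ge\rho$, then the atom $v=e_a-C_{ab}e_b$ has cost at most $1-\rho^2$. By the Cauchy–Schwarz inequality,
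$$1=(v^\top e_a)^2\le(v^\top X^{-1}v)X_{aa}\le(1+\varepsilon)(1-\rho^2)X_{aa},$$
so $a$ is marked. The same argument with $v=e_a$ gives $(1+\varepsilon)X_{aa}\ge1$ for every $a$.

In a NO instance, all off-diagonal entries of $C$ in the rows of $A$ are nonpositive. Hence
$$p=\langle C,X\rangle\ge\sum_{a\in A}X_{aa}+\langle C_{BB},X_{BB}\rangle.$$
Applying (2) to $X_{BB}$ and using $(X^{-1})_{BB}\succeq(X_{BB})^{-1}$, we obtain
$$(1+\varepsilon)\langle C_{BB},X_{BB}\rangle\ge\langle(X^{-1})_{BB},X_{BB}\rangle\ge N.$$
Thus $\sum_{a}\big((1+\varepsilon)X_{aa}-1\big)\le\varepsilon p$, and at most $\varepsilon p/\rho^2=N/40$ points are marked.

*The recursion.* Suppose that a solver as in the theorem exists. Run it $O(\log N)$ times, so that at least 60% of the runs are correct except with probability $N^{-10}$. Keep the points that are marked in at least half of the runs. The endpoint in $A$ of a YES pair is kept. In a NO instance, each kept point is marked by correct runs amounting to at least 10% of all runs, so at most $N/4$ points are kept.

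If more than $N/4$ points are kept, answer YES. Otherwise extend the kept set to $N/4$ points of $A$, and recurse on it against each quarter of $B$. Here we may assume that $N$ is a power of four, by duplicating points. Once the size is at most the square root of the original $N$, check directly for a pair with inner product above $\theta$. Answer YES if any branch does.

Subinstances of a NO instance are NO instances, and a YES pair survives in some branch unless YES has already been answered. The procedure is therefore correct with probability $1-N^{-\Omega(1)}$. Every call to the solver has $p\ge\sqrt N$, and hence $n\le6c_2\log p$. Up to logarithmic factors, the total time is
$$N^{3/2}+\sum_{m\ge0}4^m(N/4^m)^{2-\tau}=O(N^{2-\tau}).$$
This contradicts Rubinstein's theorem, so the statement holds with $c_1=6c_2$. ∎

## V. Conclusions

At any fixed accuracy, and up to logarithmic dependence on the degeneracy of the data, the attractive maximum likelihood problem can be solved in time subquadratic in the number of variables. With $o(\log p)$ observations the time is almost linear. Under SETH, the exponent must approach 2 as the tolerance shrinks, once a logarithmic number of observations is allowed.

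Two questions remain open. Our lower bound concerns the optimality conditions of Definition 1, and we do not know whether an objective gap of $\varepsilon p$ alone is equally hard to attain. We also do not know the best dependence of the exponent on $\varepsilon$, although by Theorem 1 any improvement for approximate closest pair carries over.
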